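# Bounding the failure of constraint nondegeneracy in matrix least squares subproblems with positive definite generalized Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract** For the inner subproblems of a partial proximal point algorithm for nuclear norm regularized matrix least squares, Jiang, Sun and Toh proved that constraint nondegeneracy is equivalent to the positive definiteness of a computable substitute for Clarke's generalized Hessian. We ask by how many dimensions nondegeneracy can fail when Clarke's generalized Hessian itself is positive definite. If $k$ singular values lie at the soft threshold, we show that this defect is at most $k(k+2)/4$. The bound is attained for every even $k$ and for $k=3$, and for odd $k\ge5$ we attain $(k^2+3)/4$. The same holds for semidefinite least squares, with $k$ counting zero eigenvalues. The main step is to prove that the projection onto the semidefinite cone is not bi-Lipschitz on any space of symmetric $k\times k$ matrices of dimension greater than $k(k+2)/4$. We also construct subproblems of defect $\lfloor k^2/8\rfloor$ on which the unmodified semismooth Newton-CG method keeps its superlinear order of convergence.

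## 1 Introduction

Let $\Re^{p\times q}$, $p\le q$, and $\mathcal S^n$ denote the spaces of real $p\times q$ matrices and of symmetric $n\times n$ matrices, with the trace inner product and the Frobenius norm $\|\cdot\|$. We write $\Pi$ for the projection onto the positive semidefinite cone, in any dimension. For $\nu>0$, the soft-thresholding operator $D_\nu$ replaces each singular value $\sigma_i$ by $(\sigma_i-\nu)_+$.

Jiang, Sun and Toh [11] solve the problem
$$\min_{X\in\Re^{p\times q}}\Big\{\tfrac12\|\mathcal A(X)-b\|^2+\rho\|X\|_*+\langle C,X\rangle:\ \mathcal B(X)=d\Big\}\tag{1}$$
by a partial proximal point algorithm. Here $\rho>0$, and $\mathcal A$ and $\mathcal B$ are linear maps into $\Re^m$ and $\Re^s$. We assume throughout that $\mathcal B$ is onto. For a proximal center $X$ and a parameter $\sigma>0$, the inner subproblem is
$$\min_{y=(\zeta;\xi)\in\Re^{m+s}}\ \varphi(y):=\tfrac12\langle y,Ty\rangle+\frac1{2\sigma}\|D_\nu(W(y))\|^2-\langle\hat b,y\rangle,\tag{2}$$
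where $Ty=(\zeta;0)$, $\hat{\mathcal A}=(\mathcal A;\mathcal B)$, $\hat b=(b;d)$, $\nu=\rho\sigma$ and $W(y)=X-\sigma(C-\hat{\mathcal A}^*y)$. It is solved by a semismooth Newton-CG (SSNCG) method.

Let $\bar y$ solve (2), and put $\overline W=W(\bar y)$ and $\overline X=D_\nu(\overline W)$. Let $r$ be the rank of $\overline X$, and let $k$ be the number of singular values of $\overline W$ that equal $\nu$. Thus $k=0$ means strict complementarity. Define the subspace $\mathcal T$, of dimension $r(p+q-r)$, by
$$\mathcal T^\perp=\{H:\ \overline X^TH=0,\ H\overline X^T=0\}.$$
Constraint nondegeneracy is the condition $\mathcal B(\mathcal T)=\Re^s$. We measure its failure by the *defect*
$$\delta:=s-\dim\mathcal B(\mathcal T)=\dim\{\xi:\ \mathcal B^*\xi\in\mathcal T^\perp\}.\tag{3}$$

Clarke's generalized Hessian $\partial^2\varphi=\partial(\nabla\varphi)$ is difficult to describe. The analysis in [11], following Zhao, Sun and Toh [18], therefore uses the substitute
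$$\hat\partial^2\varphi(y)=T+\sigma\hat{\mathcal A}\,\partial D_\nu(W(y))\,\hat{\mathcal A}^*.$$
By [11, Proposition 3], $\delta=0$ if and only if all elements of $\hat\partial^2\varphi(\bar y)$ are positive definite, and then so are all elements of $\partial^2\varphi(\bar y)$. By [11, Theorem 2], $\delta=0$ also makes the SSNCG method converge with order $1+\tau$, where $\tau\in(0,1]$ is a parameter of the method.

In this paper we study how far the hypothesis $\delta=0$ can be relaxed. Our main result (Theorem 2) is that
$$\delta\le k(k+2)/4\tag{4}$$
whenever all elements of $\partial^2\varphi(\bar y)$ are positive definite. The same bound is necessary for any choice of Newton matrices from $\hat\partial^2\varphi(y)$, $y\neq\bar y$, to be uniformly positive definite near $\bar y$. It is also necessary for the solution of (2) to be a locally single-valued Lipschitz function of $\hat b$.

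For every even $k$ and every $r\le p-k$, equality in (4) occurs with a positive definite generalized Hessian. For odd $k\ge3$ our examples are within $(k-3)/2$ of $\lfloor k(k+2)/4\rfloor$. We also show that the SSNCG method, exactly as stated in [11], can keep the order $1+\tau$ with $\delta=\lfloor k^2/8\rfloor$.

Degeneracy in Newton methods of this type has received much attention. Im, Jung, Torregrosa-Belén and Wolkowicz [10] relate it to ill-conditioning of the Jacobian for projections onto spectrahedra. Fast local convergence without the usual nonsingularity assumption has been obtained from strict complementarity and error bounds [9], and by adding correction steps [6, 7]. We are not aware of an earlier determination of the largest possible defect.

The bound (4) rests on a theorem about subspaces on which $\Pi$ is bi-Lipschitz (Theorem 1), which has two close predecessors. For vectors, Puthawala et al. [16, Corollary 1] showed that $x\mapsto x_+$ can be injective on a subspace of $\Re^n$ only if the subspace has dimension at most $n/2$. The reason is that one of $x$ and $-x$ has at most $n/2$ positive entries. For a nonsingular matrix, the same count gives only $3k^2/8+O(k)$, because the derivative of $\Pi$ also depends on the block that couples the positive and negative eigenspaces.

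The second predecessor is the theory of *austere* subspaces, in which every matrix has a spectrum symmetric about zero. Our extremal subspace for even $k$ is one of Bryant's austere subspaces [2]. Ge and Zhou [8, Theorem 6.4] showed that it has the largest dimension among austere subspaces containing a suitably regular matrix. The subspaces that we must bound are more general. They include open families of dimension about $k^2/8$, and their elements may have unequal numbers of positive and negative eigenvalues. This imbalance is the main difficulty in the proof.

Section 2 contains preliminaries. In section 3 we prove (4), and in section 4 we treat semidefinite problems. Section 5 gives the examples for (2), and section 6 concludes.

## 2 Preliminaries

For $H\in\Re^{p\times q}$ and $y\in\Re^{m+s}$, let
$$\Xi(H)=\begin{bmatrix}0&H\\H^T&0\end{bmatrix},\qquad S(y)=\Xi(W(y))-\nu I .$$
If $(\sigma_i,u_i,v_i)$, $i=1,\dots,p$, are the singular triples of $W(y)$, with $\sigma_1\ge\dots\ge\sigma_p$, then $q_i=(u_i;v_i)/\sqrt2$ is an eigenvector of $S(y)$ with eigenvalue $\lambda_i=\sigma_i-\nu$. All other eigenvalues of $S(y)$ are at most $-\nu$. Hence $\|D_\nu(W(y))\|=\|\Pi(S(y))\|$, and
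$$\nabla\varphi(y)=Ty+\hat{\mathcal A}D_\nu(W(y))-\hat b=Ty+\hat{\mathcal A}\,\Xi^*\Pi(S(y))-\hat b.\tag{5}$$

The operator $D_\nu$ is Lipschitz continuous and strongly semismooth [12]. So $\nabla\varphi$ is directionally differentiable, and at each fixed $y$,
$$\nabla\varphi(y+h)-\nabla\varphi(y)-\mathcal Vh=O(\|h\|^2)\quad\text{uniformly in }\mathcal V\in\hat\partial^2\varphi(y+h).\tag{6}$$

**Lemma 1.** *Let $\bar y$ solve (2), and consider the following conditions.*

*(a) Every element of $\partial^2\varphi(\bar y)$ is positive definite.*

*(b) There is $\mu>0$ such that, for every $y\ne\bar y$ near $\bar y$, some $\mathcal V_y\in\hat\partial^2\varphi(y)$ satisfies $\mathcal V_y\succeq\mu I$.*

*(c) For all right-hand sides in a neighborhood of $\hat b$, problem (2) has a unique solution, and this solution is a Lipschitz function of the right-hand side.*

*Then (b) implies (a), and (a) holds if and only if $\varphi$ is strongly convex near $\bar y$. Each of the three conditions implies that, for some $\mu>0$,*
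$$\|\nabla\varphi(y)-\nabla\varphi(y')\|\ge\mu\|y-y'\|\quad\text{for all }y,y'\text{ near }\bar y.\tag{7}$$

*Proof.* Assume (b), and let $\nabla\varphi$ be differentiable at a point $y$ near $\bar y$. By (6), $\nabla^2\varphi(y)h=\lim_{t\downarrow0}\mathcal V_{y+th}h$ for $h\neq0$, so $\nabla^2\varphi(y)\succeq\mu I$. Taking limits and convex combinations gives (a). Local strong convexity gives (a) by the same last step.

Assume (a). Since $\partial^2\varphi$ is compact-valued and upper semicontinuous, there is $\mu>0$ such that all its elements are $\succeq\mu I$ on a ball around $\bar y$. The mean value theorem [5, Proposition 2.6.5] gives $\langle\nabla\varphi(y)-\nabla\varphi(y'),y-y'\rangle\ge\mu\|y-y'\|^2$ on that ball. This is strong convexity, and it implies (7).

Finally, every $y$ solves (2) with right-hand side $\hat b+\nabla\varphi(y)$. So (c) implies (7). ∎

Let $Y\in\mathcal S^n$. Write all matrices in an orthonormal eigenbasis of $Y$, and let $\alpha,\beta,\gamma$ index its positive, zero and negative eigenvalues $\lambda_i$. The directional derivative of $\Pi$ is [17]
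$$\Pi'(Y;Z)=\begin{bmatrix}Z_{\alpha\alpha}&Z_{\alpha\beta}&\Omega\circ Z_{\alpha\gamma}\\ Z_{\beta\alpha}&\Pi(Z_{\beta\beta})&0\\(\Omega\circ Z_{\alpha\gamma})^T&0&0\end{bmatrix},\qquad\Omega_{ij}=\frac{\lambda_i}{\lambda_i-\lambda_j}.\tag{8}$$

We call a pair of subspaces $E\subseteq M\subseteq\mathcal S^n$ *stable at $Y$* if, for some $c>0$,
$$\|\Pi(Y+Z+H)-\Pi(Y+Z)\|\ge c\|H\|\quad\text{for all small }Z\in M,\ H\in E.\tag{9}$$
The pair is *stable* if it is stable at $0$. By positive homogeneity, a stable pair is stable at every $Y\in M$. A subspace $L$ is *stable* if the pair $L\subseteq L$ is stable, that is, if $\Pi$ is bi-Lipschitz on $L$. We put $\mathcal S^0=\{0\}$.

**Lemma 2.** *Let $E\subseteq M$ be stable at $Y\in\mathcal S^n$, and let $a=|\alpha|$. Put*
$$E^0=\{H\in E:H\,\Pi(Y)=0\},\qquad E'=\{H_{\beta\beta}:H\in E^0\},\qquad M'=\{Z_{\beta\beta}:Z\in M\}.$$
*Then $E'\subseteq M'$ is a stable pair in $\mathcal S^{|\beta|}$, and*
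$$\dim E'=\dim E^0\ge\dim E-\tfrac12a(a+1)-a(n-a).$$

*Proof.* A matrix $H\in E$ lies in $E^0$ exactly when its rows indexed by $\alpha$ vanish. This gives the inequality.

Let $Z\in M$ and $H\in E^0$. Apply (9) to $tZ$ and $tH$, divide by $t$, and let $t\downarrow0$. By (8),
$$\|\Pi(Z_{\beta\beta}+H_{\beta\beta})-\Pi(Z_{\beta\beta})\|=\|\Pi'(Y;Z+H)-\Pi'(Y;Z)\|\ge c\|H\|\ge c\|H_{\beta\beta}\|.$$
So $H\mapsto H_{\beta\beta}$ is injective on $E^0$, and the new pair is stable. ∎

## 3 A bound on the defect for matrix least squares problems

We first exhibit large stable subspaces. For $l\ge1$, let
$$L_{2l}=\left\{\begin{bmatrix}A&B\\B&-A\end{bmatrix}:A,B\in\mathcal S^l\right\},\qquad
L_{2l+1}=\left\{\begin{bmatrix}tI_{l+1}&B\\B^T&-tI_l\end{bmatrix}:t\in\Re,\ B\in\Re^{(l+1)\times l}\right\}.$$
Their dimensions are
$$d_k:=\dim L_k=\begin{cases}k(k+2)/4,&k\text{ even},\\(k^2+3)/4,&k\text{ odd}.\end{cases}\tag{10}$$

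**Proposition 1.** *For $k\ge2$, the function $\|\Pi(Y)\|^2-\frac13\|Y\|^2$ is convex on $L_k$. In particular, $L_k$ is stable.*

*Proof.* For $k=2l$, conjugation by $\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$ sends $Y\in L_k$ to $-Y$. Hence $\|\Pi(Y)\|^2=\frac12\|Y\|^2$.

For $k=2l+1$, the eigenvalues of $Y$ are $t$ and $\pm(t^2+\sigma_i(B)^2)^{1/2}$, $i=1,\dots,l$. The function is then $\frac{l-1}3t^2+\frac13\|B\|^2+(t_+)^2$, which is convex.

Since $\Pi$ is the gradient of $\frac12\|\Pi(\cdot)\|^2$, we get $\langle\Pi(Z+H)-\Pi(Z),H\rangle\ge\frac13\|H\|^2$ for $Z,H\in L_k$. ∎

The next theorem, proved in section 3.1, shows that $L_k$ has the largest possible dimension when $k$ is even or $k=3$.

**Theorem 1.** *Every stable subspace of $\mathcal S^k$ has dimension at most $k(k+2)/4$.*

**Theorem 2.** *Let $\mathcal B$ be onto, let $\bar y$ solve (2), and suppose that one of the conditions (a), (b), (c) of Lemma 1 holds. Then*
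$$\delta\le\frac{k(k+2)}4,\qquad\text{and hence}\qquad s\le r(p+q-r)+\frac{k(k+2)}4 .$$

*Proof.* The space $E=\{\Xi(\mathcal B^*\xi):\mathcal B^*\xi\in\mathcal T^\perp\}$ has dimension $\delta$. We have
$$S(\bar y+(0;\xi))=S(\bar y)+\sigma\,\Xi(\mathcal B^*\xi),\qquad T(0;\xi)=0 .$$
So (5) and (7) show that the pair $E\subseteq E$ is stable at $S(\bar y)$.

The kernel of $S(\bar y)$ has dimension $k$, and its positive eigenspace is spanned by $q_1,\dots,q_r$. If $H\in\mathcal T^\perp$ and $i\le r$, then $Hv_i=0$ and $H^Tu_i=0$, so $\Xi(H)q_i=0$. Thus $E^0=E$ in Lemma 2, which yields a stable subspace of $\mathcal S^k$ of dimension $\delta$. Now apply Theorem 1. ∎

### 3.1 The dimension of a stable subspace

The symbols in this subsection are unrelated to the data of (1). We shall apply Lemma 2 repeatedly, each time at a matrix with as few positive eigenvalues as possible. Lemma 2 bounds the dimension lost by $E$ in one step. The next two lemmas bound the dimension lost by $M$.

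For integers $0\le a\le b$, define
$$g(a,b)=\begin{cases}(a-1)_+&\text{if }b-a\le1,\\(a-2)_+&\text{if }b-a\ge2.\end{cases}$$

We need some standard facts on Stiefel–Whitney classes [4, 15]. If a real vector bundle of rank $N$ has $e$ pointwise independent sections, then its classes $w_i$ vanish for $i>N-e$. Let $U$ be the tautological bundle on the Grassmannian of $t$-planes in $\Re^n$, and write formally $w(U)=\prod_{i=1}^t(1+x_i)$. For a set $\mathcal C=\{c_1<\dots<c_t\}$ of nonnegative integers, the Schur polynomial
$$s_{\mathcal C}=\det[x_i^{c_j}]\big/\det[x_i^{j-1}]$$
has degree $\sum_jc_j-t(t-1)/2$. The classes $s_{\mathcal C}$ with $c_t\le n-1$ form a basis of the mod 2 cohomology of the Grassmannian, and the others vanish.

The use of vector bundles to bound spaces of symmetric matrices is classical; see [1, 3]. The determinantal expansion below is in the manner of Lascoux [13].

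**Lemma 3.** *Let $0\le a\le b$, and let $N\subseteq\mathcal S^{a+b}$ be a subspace in which every nonzero matrix has at least $a$ positive eigenvalues. Then*
$$\dim N\le\tfrac12b(b+3)-g(a,b).$$

*Proof.* The case $a=0$ is trivial. If $a=b\ge1$, then every nonzero $Y\in N$ has $a$ positive and $a$ negative eigenvalues, so it is nonsingular. Hence $Y$ is determined by its first column, and $\dim N\le2a\le\frac12a(a+3)-(a-1)$.

Now let $b>a\ge1$, and put $n=a+b$ and $t=a-1$. A nonzero $Y\in N$ cannot be semidefinite on a subspace of dimension $b+1=n-t$, since otherwise $Y$ or $-Y$ would have at most $t$ positive eigenvalues. So $I\notin N$, and the restriction of quadratic forms to any such subspace is injective on $N\oplus\Re I$. For $t=0$ this gives $\dim N+1\le\frac12(b+1)(b+2)$, as required.

Let $t\ge1$. The bundle $\mathcal E=\mathrm{Sym}^2(U^\perp)$ has rank $\frac12b(b+3)+1$, and we have found $\dim N+1$ pointwise independent sections of it. It therefore suffices to find $i\ge g(a,b)$ with $w_i(\mathcal E)\ne0$.

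We have the splittings
$$\mathrm{Sym}^2\Re^n=\mathrm{Sym}^2U\oplus(U\otimes U^\perp)\oplus\mathcal E,\qquad U\otimes\Re^n=\mathrm{Sym}^2U\oplus(U\otimes U^\perp)\oplus\Lambda^2U .$$
The Whitney formula and the splitting principle give
$$w(\mathcal E)=\prod_{i<j}(1+x_i+x_j)\prod_i(1+x_i)^{-n}.$$
Modulo 2, $(x_i+x_j)(1+x_i+x_j)=(x_i+x_i^2)+(x_j+x_j^2)$. By the Vandermonde formula,
$$w(\mathcal E)=\frac{\det[f_{j-1}(x_i)]}{\det[x_i^{j-1}]},\qquad f_l(x):=(x+x^2)^l(1+x)^{-n}\in\mathbb F_2[[x]].$$
Let $F$ be the matrix whose $(l,c)$ entry is the coefficient of $x^c$ in $f_l$, for $0\le l<t$ and $0\le c<n$. Let $F_{\mathcal C}$ be its submatrix with columns $\mathcal C$. The Cauchy–Binet formula gives
$$w(\mathcal E)=\sum_{\mathcal C}\det(F_{\mathcal C})\,s_{\mathcal C}.$$

The columns $0,\dots,t-1$ of $F$ form a triangular matrix with unit diagonal. Let $c^*\ge t-1$ index the last nonzero column. If $c^*\ge t$, this column can replace one of the first $t$ columns to give a nonzero minor. If $c^*=t-1$, we use $w_0=1$. In both cases,
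$$w_i(\mathcal E)\ne0\quad\text{for some }i\ge c^*-t+1.$$

If $c^*\ge n-2$, then $i\ge b\geq g(a,b)$. Otherwise, let $\bar f_l$ be the truncation of $f_l$ modulo $x^n$. All $\bar f_l$ with $l<t$ have degree at most $n-3$. So $\bar f_{l+1}=(x+x^2)\bar f_l$ holds as an identity of polynomials, and $c^*=2(t-1)+\deg\bar f_0$. Thus
$$i\ge a-2+\deg\bar f_0 .$$
This suffices when $b-a\ge2$. When $b-a=1$, the number $n$ is odd, so the coefficient of $x$ in $f_0$ is nonzero and $i\ge a-1$. ∎

**Lemma 4.** *Let $M\ne\{0\}$ be a subspace of $\mathcal S^n$, and let $a$ be the least number of positive eigenvalues of a nonzero element of $M$. Among the nonzero elements with $a$ positive eigenvalues, choose $Y$ with the largest number $b$ of negative eigenvalues. Put $z=n-a-b$ and $M'=\{Z_{\beta\beta}:Z\in M\}$, where $\beta$ indexes the kernel of $Y$. Then $b\ge a$ and*
$$\dim M-\dim M'\le bz+\tfrac12b(b+3)-g(a,b).$$

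*Proof.* Since $-Y\in M$, we have $b\ge a$. The subspace
$$N=\{H\in M:\ H_{\beta\beta}=0,\ H_{\gamma\beta}=0\}$$
has dimension at least $\dim M-\dim M'-bz$. We claim that $H_{\alpha\beta}=0$ for every $H\in N$.

Let $A_\varepsilon$ be the principal block of $Y+\varepsilon H$ indexed by $\alpha\cup\gamma$. For small $\varepsilon>0$, it has $a$ positive and $b$ negative eigenvalues, and $(A_\varepsilon^{-1})_{\alpha\alpha}\succ0$. Its Schur complement in $Y+\varepsilon H$ is
$$-\varepsilon^2H_{\alpha\beta}^T\,(A_\varepsilon^{-1})_{\alpha\alpha}\,H_{\alpha\beta}\preceq0 .$$
By additivity of inertia, $Y+\varepsilon H\in M$ has $a$ positive and $b+\operatorname{rank}H_{\alpha\beta}$ negative eigenvalues. The choice of $b$ proves the claim.

So $N$ is supported on the block $\alpha\cup\gamma$, and Lemma 3 applies to it. ∎

*Proof of Theorem 1.* Let $L\subseteq\mathcal S^k$ be stable, and start from $E_1=M_1=L$ and $n_1=k$. Suppose that $E_i\subseteq M_i$ is a stable pair in $\mathcal S^{n_i}$ with $n_i>0$.

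If $M_i\neq\{0\}$, choose $Y_i\in M_i$ and $(a_i,b_i,z_i)$ as in Lemma 4, and let $E_{i+1}\subseteq M_{i+1}$ be the pair given by Lemma 2 at $Y_i$. If $M_i=\{0\}$, put $(a_i,b_i,z_i)=(0,n_i,0)$ and $E_{i+1}=M_{i+1}=\{0\}$. In both cases $n_{i+1}=z_i<n_i$, so the process ends in $\mathcal S^0$.

Put $g_i=g(a_i,b_i)$. Summing the losses of dimension along $\{E_i\}$ and along $\{M_i\}$ gives two bounds:
$$\dim L\le R_E:=\sum_i\Big(\tfrac12a_i(a_i+1)+a_ib_i+a_iz_i\Big),$$
$$\dim L\le R_M:=\sum_i\Big(b_iz_i+\tfrac12b_i(b_i+3)-g_i\Big).$$
Since $k=\sum_i(a_i+b_i)$ and $z_i=\sum_{l>i}(a_l+b_l)$, we have
$$k(k+2)=\sum_i(a_i+b_i)(a_i+b_i+2z_i+2).$$
Let $j_i=b_i-a_i\ge0$, $J=\sum_ij_i$ and $G=\sum_ig_i$. Subtracting term by term, we obtain
$$2(R_E+R_M)-k(k+2)=J-2G,\tag{11}$$
$$4R_E-k(k+2)=\sum_i\big(2a_i(a_i-1)-j_i^2-2j_iz_i-2j_i\big).\tag{12}$$

If $J\le2G$, the theorem follows from (11).

Suppose that $J\ge2G+1$. Since $z_i\ge\sum_{l>i}j_l$, we have $\sum_i(j_i^2+2j_iz_i)\ge J^2$. Also,
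$$a_i(a_i-1)\le g_i^2+3g_i+j_i .$$
Indeed, the left side equals $g_i^2+g_i$ if $j_i\le1$, and it is at most $g_i^2+3g_i+2$ if $j_i\ge2$. Therefore (12) gives
$$4R_E-k(k+2)\le2(G^2+3G+J)-J^2-2J\le2G^2+6G-(2G+1)^2=-G^2-(G-1)^2<0 .$$
This completes the proof. ∎

Topology is needed only for the linear term of the bound. With $g$ replaced by $0$, Lemma 3 follows from the restriction argument alone. Then (11) and $J\le k$ give $\dim L\le k(k+3)/4$.

## 4 Semidefinite matrix least squares problems

The second problem in [11] is obtained from (1) by taking $X\in\mathcal S^n$ and replacing the nuclear norm by the constraint $X\succeq0$. Its inner subproblem is to minimize
$$\varphi(y)=\tfrac12\langle y,Ty\rangle+\frac1{2\sigma}\|\Pi(W(y))\|^2-\langle\hat b,y\rangle .\tag{13}$$
At a minimizer $\bar y$, let $\overline W=W(\bar y)$, $\overline X=\Pi(\overline W)$, $r=\operatorname{rank}\overline X$ and $k=\dim\ker\overline W$. The defect is given by (3) with $\mathcal T^\perp=\{H\in\mathcal S^n:H\overline X=0\}$.

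**Theorem 3.** *Let $\mathcal B$ be onto, and suppose that condition (a) or (c) of Lemma 1 holds for (13) at $\bar y$. Then $\delta\le k(k+2)/4$. Conversely, for all $k\ge2$, $r\ge0$ and $n\ge r+k$, there is a strictly feasible instance that satisfies (a) and has $\delta=d_k$.*

*Proof.* Either condition implies (7), as before. So the pair formed by two copies of $E=\operatorname{range}(\mathcal B^*)\cap\mathcal T^\perp$ is stable at $\overline W$, and $E^0=E$. Lemma 2 and Theorem 1 give the bound.

For the converse, take $\overline W=\mathrm{Diag}(I_r,0_k,-I_{n-r-k})$ and $X=\overline W+\sigma C$. Let $\mathcal A$ depend only on the first diagonal block. Let $\xi\mapsto Y(\xi)$ be a linear isometry of $\Re^{d_k}$ onto $L_k$, and put $\mathcal B^*\xi=\mathrm{Diag}(0,Y(\xi),0)$ and $\hat b=\hat{\mathcal A}\,\Pi(\overline W)$. Then $\bar y=0$ is optimal, $d=0$, and $\delta=d_k$.

The function $\varphi$ is the sum of a strongly convex function of $\zeta$ and $\frac\sigma2\|\Pi(Y(\xi))\|^2$. It is strongly convex by Proposition 1, so (a) holds. For even $k$, the identity matrix is strictly feasible. For $k=2l+1$, replace its middle block by $\mathrm{Diag}(lI_{l+1},(l+1)I_l)$. ∎

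## 5 Examples

We return to (2). Fix $k\ge2$ and $r\ge0$ with $r+k\le p$, and let $C$, $\rho$ and $\sigma$ be arbitrary. In all examples we take
$$\overline W=\big[\mathrm{Diag}\big((\nu+1)I_r,\ \nu I_k,\ 0\big)\ \ 0\big],\qquad X=\overline W+\sigma C,\qquad\hat b=\hat{\mathcal A}D_\nu(\overline W).\tag{14}$$
Then $W(y)=\overline W+\sigma\hat{\mathcal A}^*y$, the point $\bar y=0$ is optimal, and $\mathcal T^\perp$ consists of the matrices whose first $r$ rows and first $r$ columns vanish. The *middle block* of a matrix is the principal block with indices $r+1,\dots,r+k$.

### 5.1 Example 1: Attaining the bound

**Proposition 2.** *There is an instance of (14) with $\delta=s=d_k$ in which every element of $\partial^2\varphi(0)$ is positive definite.*

*Proof.* Let $\mathcal A$ depend only on the leading $r\times r$ block. Let $\mathcal B^*\xi$ have middle block $Y(\xi)$, as in section 4, and be zero elsewhere. Then $d=0$ and $\delta=s=d_k$.

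The matrix $W(y)$ is block diagonal. For small $\xi$, its middle block $\nu I+\sigma Y(\xi)$ is positive definite, and $D_\nu$ maps it to $\sigma\Pi(Y(\xi))$. Hence, near $0$,
$$\varphi(\zeta;\xi)=\varphi(\zeta;0)+\tfrac\sigma2\|\Pi(Y(\xi))\|^2 .$$
The first term is strongly convex in $\zeta$. The second is strongly convex in $\xi$ by Proposition 1. ∎

For even $k$, the second term is exactly $\frac\sigma4\|\xi\|^2$. Thus the largest possible defect can occur with a perfectly conditioned Hessian in $\xi$.

The bound (4) does not follow from uniqueness of $\bar y$ or from quadratic growth. If we replace $L_k$ by the space of all traceless matrices, then $\Pi(Y)\neq0$ for $Y\ne0$, so $\varphi$ still grows quadratically at $0$. But now $\delta=\frac12k(k+1)-1$, which exceeds the bound for $k\ge3$.

### 5.2 Example 2: Prescribed entries

The leading term $k^2/4$ is already reached by constraints that fix entries of the matrix, the type of constraint used in [11, section 5.1].

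**Proposition 3.** *There is an instance of (14) in which $\mathcal B$ selects $s=\lfloor k^2/4\rfloor$ entries, $\delta=s$, and $\varphi$ is strongly convex on $\Re^{m+s}$.*

*Proof.* Take $\mathcal A$ as in Example 1, and put $l=\lfloor k/2\rfloor$. Let $\mathcal B$ select the upper right $l\times(k-l)$ corner of the middle block. Then $d=0$ and $\delta=s$. The middle block of $W(y)$ is
$$\begin{bmatrix}\nu I&B\\0&\nu I\end{bmatrix},$$
where $B$ is $\sigma\xi$ arranged as a matrix. An SVD of $B$ shows that each singular value $\theta$ of $B$ contributes the singular values $(\nu^2+\theta^2/4)^{1/2}\pm\theta/2$. For odd $k$ there is one more, equal to $\nu$.

Put $u(\theta)=(\nu^2+\theta^2/4)^{1/2}-\nu$ and $\psi(\theta)=|\theta|u(\theta)+u(\theta)^2$. Then
$$\varphi(\zeta;\xi)=\varphi(\zeta;0)+\frac\sigma8\|\xi\|^2+\frac1{2\sigma}\sum_{i=1}^l\psi(\sigma_i(B)).$$
On $[0,\infty)$ the function $u$ is nonnegative, increasing and convex, so $\psi$ is even and convex. The sum of an even convex function of the singular values is convex [14]. ∎

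### 5.3 Example 3: Fast convergence on an open family

The preceding examples rely on special structure in $\mathcal B$. We now give examples that persist when $\hat{\mathcal A}$ is perturbed, with $\hat b$ given by (14), and on which the SSNCG method needs no modification.

The method [11, Algorithm 2] uses a particular matrix $\mathcal V^0_y=T+\sigma\hat{\mathcal A}\mathcal W^0_y\hat{\mathcal A}^*\in\hat\partial^2\varphi(y)$. At the iterate $y=y^t$, the CG method finds a direction $\Delta$ with
$$\|(\mathcal V_y^0+\varepsilon I)\Delta+\nabla\varphi(y)\|\le\min\{\eta,\|\nabla\varphi(y)\|^{1+\tau}\},\qquad\varepsilon=\min\{\tau_2,\tau_1\|\nabla\varphi(y)\|\},\tag{15}$$
where $\eta,\tau_1,\tau_2\in(0,1)$. The step length is chosen by backtracking from $1$, with Armijo constant $c\in(0,\frac12)$. When $\mathcal B$ is onto, the method is well defined and all its accumulation points are optimal [11, Theorem 1].

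We need one property of $\mathcal W_y^0$, which follows from its definition [11, (22)–(25)] by dropping nonnegative terms. With $\lambda_i$ and $q_i$ as at the start of section 2, and $0/0:=0$,
$$\langle H,\mathcal W^0_yH\rangle\ge\sum_{i,j=1}^p\frac{(\lambda_i)_++(\lambda_j)_+}{|\lambda_i|+|\lambda_j|}\,\big(q_i^T\,\Xi(H)\,q_j\big)^2.\tag{16}$$

**Lemma 5.** *There is a subspace $L\subseteq\mathcal S^k$ of dimension $\lfloor k^2/8\rfloor$ such that $H\,\Pi(Y)\ne0$ for all nonzero $H,Y\in L$.*

*Proof.* Put $l=\lfloor k/2\rfloor$, $N=l(k-l)$ and $e=\lfloor N/2\rfloor$. Let $\mathcal Z$ be the set of pairs $(B,B')$ of $l\times(k-l)$ matrices of norm one with $B^TB'=0$ and $B'B^T=0$.

The matrices $B$ of rank $t$ form a manifold of dimension $t(k-t)$. For each of them, the two equations confine $B'$ to a space of dimension $(l-t)(k-l-t)$. These numbers add up to $N$, so the semialgebraic set $\mathcal Z$ is empty or has dimension at most $N-2$.

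The two matrices in a pair of $\mathcal Z$ are orthogonal, hence independent. Consider the triples $(B,B',F)$, where $(B,B')\in\mathcal Z$ and $F$ is a linear map into $\Re^e$ that annihilates $B$ and $B'$. They form a semialgebraic set of dimension at most $N-2+e(N-2)<eN$. So some $F$ occurs in no triple. Its kernel has dimension at least $N-e\ge\lfloor k^2/8\rfloor$.

Let $L$ consist of the matrices $\Xi(B)$, with $B$ in a subspace of $\ker F$ of dimension $\lfloor k^2/8\rfloor$. The diagonal blocks of $\Xi(B')\,\Pi(\Xi(B))$ are $\frac12B'B^T$ and $\frac12B'^TB$. They cannot both vanish for nonzero $B,B'\in\ker F$. ∎

**Theorem 4.** *Let $m\ge0$, $s\ge1$ and $m+s\le k^2/8$. There is a nonempty open set $\mathcal O$ of linear maps $\hat{\mathcal A}:\Re^{p\times q}\to\Re^{m+s}$ for which the instances (14) have the following properties.*

*(i) Every element of $\partial^2\varphi(0)$ is positive definite.*

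*(ii) From every starting point, the SSNCG method either terminates at $0$ or converges to $0$ with $\|y^{t+1}\|=O(\|y^t\|^{1+\tau})$.*

*(iii) $\delta\ge s-r(p+q-r)$ throughout $\mathcal O$, and $\delta=s$ for some member of $\mathcal O$.*

*Proof.* Let $Y(h)\in\mathcal S^k$ be the symmetric part of the middle block of $\hat{\mathcal A}^*h$. Define $\mathcal O$ by the condition
$$Y(h)\,\Pi(Y(v))\ne0\quad\text{for all unit vectors }h,v\in\Re^{m+s}.\tag{17}$$
This set is open by compactness, and its members are onto. By Lemma 5, it contains a map whose adjoint takes values supported in the middle block. That map has $\delta=s$. The rest of (iii) follows from (3).

Fix $\hat{\mathcal A}\in\mathcal O$. We claim that, for some $\mu>0$, we have $\mathcal V^0_y\succeq\mu I$ for all small $y\ne0$. Otherwise there are nonzero $y_n\to0$ and unit vectors $h_n$ with $\langle h_n,\mathcal V^0_{y_n}h_n\rangle\to0$. At $y_n$, put
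$$Q_n=[q_{r+1},\dots,q_{r+k}],\qquad\Lambda_n=\mathrm{Diag}(\lambda_{r+1},\dots,\lambda_{r+k}).$$
Then $\Lambda_n=O(\|y_n\|)$, and
$$\big(S(0)+\sigma\,\Xi(\hat{\mathcal A}^*y_n)\big)Q_n=Q_n\Lambda_n.\tag{18}$$
Pass to a subsequence along which $y_n/\|y_n\|\to v$, $h_n\to h$, $Q_n\to Q$ and $\Lambda_n/\|y_n\|\to\Lambda$.

By (18), the columns of $Q$ form an orthonormal basis of $\ker S(0)$. The vectors $(e_i;e_i)/\sqrt2$, $r<i\le r+k$, form another. So there is an orthogonal matrix $O$ with
$$Q^T\,\Xi(\hat{\mathcal A}^*w)\,Q=O^TY(w)O\quad\text{for all }w.$$
Multiplying (18) on the left by $Q^T/\|y_n\|$ and taking limits gives $\Lambda=\sigma O^TY(v)O$.

If $\Lambda_{ii}>0$, the weight in (16) with indices $(r+i,r+j)$ has a positive limit for every $j\le k$. Since $\langle h_n,\mathcal V^0_{y_n}h_n\rangle\to0$, the $i$th row and column of $O^TY(h)O$ must vanish. Hence $O^TY(h)O\,\Pi(\Lambda)=0$, which contradicts (17). This proves the claim, and (i) follows from Lemma 1.

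In particular, $0$ is the only minimizer of the convex function $\varphi$, so its level sets are bounded. By [11, Theorem 1], $y^t\to0$ unless the method terminates there. The rest is the usual local argument, as in [18]. Write $y=y^t$. By (6), $\nabla\varphi(y)=\mathcal V_y^0y+O(\|y\|^2)$. Then (15) and the claim give
$$y+\Delta=O(\|y\|^{1+\tau}).\tag{19}$$

It remains to show that the unit step is accepted. Since $\nabla\varphi$ is Lipschitz and directionally differentiable, $\nabla\varphi(\theta y)=\theta\nabla\varphi(y)+o(\|y\|)$ uniformly in $\theta\in[0,1]$. Integration gives
$$\varphi(y)-\varphi(0)=\tfrac12\langle\nabla\varphi(y),y\rangle+o(\|y\|^2).$$
By (19), $\varphi(y+\Delta)-\varphi(0)=o(\|y\|^2)$. Therefore
$$\varphi(y+\Delta)-\varphi(y)-c\langle\nabla\varphi(y),\Delta\rangle=-\big(\tfrac12-c\big)\langle\nabla\varphi(y),y\rangle+o(\|y\|^2).$$
By local strong convexity, this is negative for large $t$. So eventually $y^{t+1}=y+\Delta$, and (19) proves (ii). ∎

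## 6 Conclusion

For the inner subproblems of [11], a positive definite Clarke generalized Hessian forces the defect to be at most $k(k+2)/4$. The bound cannot be lowered when $k$ is even or $k=3$. The convergence order of the SSNCG method, established in [11] for zero defect, can persist with a defect of $\lfloor k^2/8\rfloor$. Above the bound, uniformly positive definite generalized Hessians and Lipschitz dependence on the right-hand side are impossible. Theorem 2 does not exclude fast convergence there for other reasons.

We leave two questions open. For odd $k=2l+1\ge5$, the largest defect lies between $l^2+l+1$ and $l^2+2l$, and we have not determined it. We also do not know whether Theorem 1 remains true when $\Pi$ is only assumed to be injective on the subspace.
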